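# Approximately Optimal Reward Redistribution: A Sharp Stability Theorem for Arbitrary Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a stability theorem for reward redistribution with delayed rewards. The main theorem of RUDDER says that expected future rewards vanish exactly when the redistributed rewards are, in expectation, differences of consecutive $Q$-values. A learned redistribution only makes the expected future rewards small, say at most $\varepsilon$, and its errors then add up over the episode. We show that this accumulation can be removed. (i) A nonlinear rule changes each redistributed reward by at most $\nu$ and recovers the $Q$-value differences, up to a baseline, with total relative error $(2c+o(1))/\log(\nu/\varepsilon)$ as $\nu/\varepsilon\to\infty$. Here $c=\max_{z>0}z/\cosh z=0.6627\ldots$ The bound is independent of the delay and needs no model and no Markov assumption. (ii) No rule with conditional variance at most $\nu^2$ achieves a better rate or leading constant. Under the same variance constraint, eligibility traces, $n$-step returns and generalized advantage estimation are in the worst case no better than assigning zero credit. If large rewards are absent, or their one-step second moment is known, the optimal error improves to order $\varepsilon/\nu$.

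## 1 Introduction

When the reward arrives only at the end of a long episode, a learner must work out how much each step contributed to it. Arjona-Medina et al. [1] address this by redistributing the return along the episode. They call a redistribution optimal if the expected future reward is zero after every step. Their Theorem 2 shows that a second order Markov redistribution is optimal if and only if its expected rewards are the differences of consecutive $Q$-values. Advantages can then be read off from immediate rewards, free of the variance of the future.

This theorem needs the $Q$-values exactly. Suppose they are known up to $\varepsilon$ in an episode of length $T$. The squared $Q$-value differences sum in expectation to at most the variance of the return, whereas their squared errors can sum to order $T\varepsilon^2$. For long delays the spurious rewards therefore exceed the true ones, however small $\varepsilon$ is. Spurious rewards are named in [1] as a limitation, without a quantitative analysis.

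Our aim is a version of the theorem that **assumes only small expected future rewards and loses nothing with the delay**. Two ingredients give it. The first is a sequence of **checkpoints**: the prediction of the return is used only after it has moved by much more than its own error. The second is **logarithmic attenuation**: a large reward is passed back to earlier steps with a weight that decreases linearly in the logarithm of its size. We determine the best possible error, including its leading constant, and show that this construction attains it.

**As an illustration,** think of a ship whose arrival forecast is accurate to an hour. One adjustment of the helm changes the arrival time by seconds, so consecutive forecasts say nothing about it. It is better to wait until the forecast has moved by several hours and to credit this change to all adjustments made in between. Sometimes a storm shifts the forecast by a week, which drowns out these adjustments. But ignoring storms favors routes that often gain a little and occasionally lose a lot. Any abrupt cutoff has this defect at some scale, so the cutoff must be spread over many orders of magnitude. This is the source of the logarithm.

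**Related Work.** The closest result is Theorem 2 of [1]. Its exact equivalence is also the starting point of the recent method RREDCoT [2]. Other exact statements concern shaping with the value function [3], the decomposition of returns into advantages [4], and advantages as process rewards [5].

Inexact value functions are usually handled by multi-step returns and traces [6, 7], possibly with history-dependent parameters [8]. Fan and Farina [9] bound the per-step error of a trace built from a uniformly accurate critic. Li et al. [10] bound the loss from optimizing an inexact process reward and show that it can grow with the horizon. We know of no earlier result that bounds the error summed over the episode independently of its length while keeping the variance small at every history.

Several of our tools are classical. Stopping a martingale whenever it has moved by a fixed amount goes back to Doob and Lépingle [11]. We use the summation argument behind the Burkholder–Davis–Gundy inequality for sums of conditional expectations [12]. The cancellation in Lemma A2 is of the type found for $y\log|y|$ by Kalton and Peck [13] and by Rochberg and Weiss [14]. The lower bounds use the near-extremal functions of Hardy's inequality [15] and the Chapman–Robbins argument [16]. The selection step in Theorem 4 is a minimum distance method in the style of Yatracos [17].

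## 2 Approximately Optimal Reward Redistribution and Its Stability

We first define approximate optimality and the two quantities to be traded off. We then state the main theorem and its matching lower bound.

**Delayed Rewards and $\varepsilon$-Optimal Redistributions.** An episode consists of pairs $(s_t,a_t)$, $0\le t\le T$, generated by a policy $\pi$. A redistribution pays $R_t$ at step $t$, and $\sum_{t=0}^T R_t=G$ is the return. A final compensation reward, if present, counts as the last step. All rewards are square integrable.

Let $\mathcal F_t$ be generated by the states, actions and redistributed rewards up to step $t$. Write $\mathrm E_t=\mathrm E_\pi[\,\cdot\mid\mathcal F_t]$ and $D_t=\mathrm E_t-\mathrm E_{t-1}$. Set
$$
Q_t=\mathrm E_tG,\qquad g_t=\sum_{u\le t}R_u,\qquad \kappa_t=\mathrm E_t\sum_{u>t}R_u=Q_t-g_t .
$$
Thus $g_t$ is the prediction of the return, $\kappa_t$ is the expected future reward, and $\kappa_T=0$. The total size of the $Q$-value differences is
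$$
V=\sum_{t=1}^T\mathrm E(Q_t-Q_{t-1})^2\le \mathrm{Var}(G).
$$

**Definition 1.** A redistribution is *$\varepsilon$-optimal* if $|\kappa_t|\le\varepsilon$ almost surely for all $t$.

To obtain the setting of [1], let $R_t$ be the mean of their reward $R_{t+1}$ given $(s_{t-1},a_{t-1},s_t,a_t)$. Then $Q_t=\tilde q^\pi(s_t,a_t)$, our $\kappa_t$ is their $\kappa(T-t-1,t)$, and their optimality is the case $\varepsilon=0$. Step $0$ needs no treatment, because $R_0=Q_0-\kappa_0$.

**Credit Rules, Noise, and Error.** A *credit rule* maps an observed episode to learning signals $C_1,\dots,C_T$, possibly using independent randomness. It may know the redistribution, and it may know either the policy or the transition probabilities. A rule that knew both could compute $Q_t$ directly.

**Definition 2.** A rule has *noise at most $\nu$* if $\mathrm{Var}(C_t\mid\mathcal F_t)\le\nu^2$ almost surely for all $t$. Its *error* is
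$$
\mathrm{Err}=\Big(\sum_{t=1}^T\mathrm E\,\mathrm{err}_t^2\Big)^{1/2},\qquad \mathrm{err}_t=D_tC_t-(Q_t-Q_{t-1}).
$$

The operator $D_t$ removes any baseline that is fixed before step $t$. Three rules serve as reference points:

- Zero credit has error $\sqrt V$.
- Monte Carlo, $C_t=G$, has no error but carries all the variance of the future.
- RUDDER's immediate reward, $C_t=R_t$, has no noise and $\mathrm{err}_t=-D_t\kappa_t$. Its error is $\varepsilon\sqrt{T-1}$ when $\kappa_1,\dots,\kappa_{T-1}$ are fresh fair signs times $\varepsilon$.

**Recovering the $Q$-Value Differences for Arbitrary Delays.** Our main theorem replaces zero expected future rewards by small ones. Logarithms are natural, and $c=\max_{z>0}z/\cosh z$.

**Theorem 1.** *Let $\varepsilon>0$, $L\ge2$ and $\nu=\varepsilon L^3e^L$. There is a credit rule that uses only $\varepsilon$, $L$ and the redistributed rewards, and satisfies $|C_t-R_t|\le\nu$ on every episode. In particular, its noise is at most $\nu$. For every $T$, every decision process and every policy, statement (I) implies statement (II).*

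*(I) The redistribution is $\varepsilon$-optimal.*

*(II) For $1\le t\le T$,*
$$
\mathrm E_tC_t=Q_t-Q_{t-1}+o_t+\mathrm{err}_t ,
$$
*where the baseline $o_t$ is $\mathcal F_{t-1}$-measurable, $|o_t|\le\nu+2\varepsilon$, and*
$$
\mathrm{Err}\le\Big(\frac{2c}{L}+\frac5{L^2}\Big)\sqrt V. \tag{1}
$$

The rule is given in Section 3 and the proof in Appendix A2.

The exact theorem is a limiting case. If $\kappa\equiv0$, take $\varepsilon=e^{-2L}$ and let $L\to\infty$. Then $\nu\to0$ and (II) becomes $R_t=Q_t-Q_{t-1}$. Conversely, summing this identity gives $\kappa\equiv0$.

The rule does not depend on $\pi$. A redistribution that is optimal for $\pi_0$ therefore serves every policy $\pi$ whose $Q$-values are uniformly within $\varepsilon$ of those of $\pi_0$, and (II) holds with the $Q$-values of $\pi$ itself. The off-policy statement in Theorem 3 of [1] gives only those of $\pi_0$.

**The Rate and the Constant Are Optimal.** The following lower bound applies to all credit rules. It holds already for finite MDPs with Markov redistributed rewards.

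**Theorem 2.** *For every $\alpha\in(0,1)$ there is $K_\alpha$ such that the following holds whenever $\nu\ge K_\alpha\varepsilon>0$ and $B\ge K_\alpha\nu$. Suppose a credit rule has noise at most $\nu$ for all $\varepsilon$-optimal redistributions on finite MDPs. Then one of these has $|G|\le2B$, $V\ge B^2/2$, $T\le K_\alpha B^2/\varepsilon^2$, and*
$$
\mathrm{Err}\ge(1-\alpha)\,\frac{2c}{\log(\nu/\varepsilon)}\,\sqrt V .
$$

The proof is in Appendix A3. Let $\gamma^*$ be the infimum, over rules with noise at most $\nu$, of the worst-case relative error $\mathrm{Err}/\sqrt V$. In Theorem 1 we have $L/\log(\nu/\varepsilon)\to1$, so the two theorems give
$$
\gamma^*=\frac{2c+o(1)}{\log(\nu/\varepsilon)}\qquad\text{as }\nu/\varepsilon\to\infty,\qquad 2c=1.325\ldots \tag{2}
$$

**Linear Traces Are Not Stable.** For non-optimal redistributions, [1] also considers eligibility traces. Call a rule a *linear trace* if
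$$
C_t=R_t+\sum_{u>t}H_{t,u}R_u ,
$$
where $H_{t,u}$ is a function of the episode up to step $u-1$. This covers $n$-step returns, generalized advantage estimation, history-dependent $\lambda$, and sums over segments that end at stopping times.

**Proposition 1.** *Let $0<\varepsilon\le B$ and $0\le\nu\le B$. Suppose a linear trace has noise at most $\nu$ for all $\varepsilon$-optimal redistributions on finite MDPs with $|G|\le2B$. Then one of these has $V\ge B^2/2$ and $\mathrm{Err}\ge(1-\nu/B)\sqrt V$.*

The proof is in Appendix A3. Unlike (2), this bound does not improve as $\varepsilon\to0$.

**Advantages and Policy Gradients.** A bound on $\mathrm{Err}$ also gives a stable form of the advantage identity in Theorem 3 of [1]. Let $A_t=\mathrm E_tG-\mathrm E[G\mid\mathcal F_{t-1},s_t]$ be the advantage, and define $\hat A_t$ in the same way with $C_t$ in place of $G$. The difference $\hat A_t-A_t$ is an orthogonal projection of $\mathrm{err}_t$. Hence
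$$
\sum_{t=1}^T\mathrm E(\hat A_t-A_t)^2\le\mathrm{Err}^2 .
$$
Next let $\ell_t$ be a directional derivative of $\log\pi(a_t\mid s_t)$ in the policy parameters. Since $D_t\ell_t=\ell_t$, we have $\mathrm E[\ell_t(C_t-G)]=\mathrm E[\ell_t\,\mathrm{err}_t]$. By Cauchy–Schwarz, replacing $G$ by $C_t$ biases the policy gradient in that direction by at most $\mathrm{Err}\cdot(\sum_t\mathrm E\ell_t^2)^{1/2}$.

## 3 Constructing Credits by Checkpoints and Attenuation

We now describe the rule of Theorem 1 and two variants of it.

**Checkpoints.** Put $\delta=\varepsilon L^2$ and $\sigma_0=0$. Let $\sigma_{i+1}$ be the first $t>\sigma_i$ with $|g_t-g_{\sigma_i}|\ge\delta$, or $T$ if there is none. The steps $\sigma_i<t\le\sigma_{i+1}$ form *block* $i$, whose total reward is $Y_i=g_{\sigma_{i+1}}-g_{\sigma_i}$. The prediction error will enter once per block. The expected number of checkpoints before $T$ is $O(V/\delta^2)$, whatever $T$ is.

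**Logarithmic Attenuation.** Put $w=\varepsilon L^4$ and
$$
\Gamma(x)=\min\Big\{1,\frac1L\log_+\frac xw\Big\},\qquad \psi(y)=y\,\Gamma(|y|).
$$
For $t$ in block $i$, the credit is
$$
C_t=\sum_{u=t}^{\sigma_{i+1}}R_u-\psi(Y_i)\,\mathbf 1\{t<\sigma_{i+1}\}. \tag{3}
$$
The last step of a block keeps its own reward, so a key event receives full credit. Up to a baseline, each earlier step receives the fraction $1-\Gamma(|Y_i|)$ of the block total. Computing (3) takes $O(T)$ operations.

**Small or Announced Rewards.** The logarithmic rate is caused by large rewards that arrive without warning. Without them, the optimal rate is polynomial.

**Theorem 3.** *Let $\nu\ge12\varepsilon>0$, and suppose that rules are also given the numbers*
$$
v_t=\mathrm E_{t-1}\big[R_t^2\,\mathbf 1\{|R_t|>\nu/3\}\big].
$$
*Some rule has noise at most $\nu$ and $\mathrm{Err}\le11(\varepsilon/\nu)\sqrt V$ for all $\varepsilon$-optimal redistributions. Conversely, for every $B\ge24\nu$, any rule with this noise guarantee has $\mathrm{Err}\ge\frac16(\varepsilon/\nu)\sqrt V$ for some $\varepsilon$-optimal redistribution with $v_t\equiv0$, $|G|\le2B$ and $V\ge B^2/2$.*

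The proof is in Appendix A4. If all rewards are at most $\nu/3$ in absolute value, then $v_t=0$ and no extra input is needed.

**Rare Large Errors and Learned Redistributions.** A learned predictor may fail badly on some episodes. The last theorem allows for this, and shows that a suitable predictor can be selected from a number of episodes that does not depend on $T$.

**Theorem 4.** *Suppose that all predictions $g_t$, including $g_T=G$, lie in $[0,1]$. Let $\varepsilon,\eta\in(0,1]$, and let $L$ and $\nu$ be as in Theorem 1.*

*(a) Use rule (3), but give zero credit in every block $i$ with $\sum_{j<i}Y_j^2>\eta^{-1/2}$. The noise is at most $\nu$. If $\Pr(\max_t|\kappa_t|>\varepsilon)\le\eta$, then*
$$
\mathrm{Err}\le\Big(\frac{2c}L+\frac5{L^2}\Big)\sqrt V+15\,\eta^{1/4}.
$$

*(b) Let a finite class $\mathcal G$ of such predictors contain an $\varepsilon$-optimal one. From $n$ independent episodes of $\pi$ one can select a member that, with probability at least $1-\alpha$, satisfies*
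$$
\Pr\big(\max_t|\kappa_t|>4\varepsilon\big)\le\frac1\varepsilon\sqrt{\frac{18\log(2|\mathcal G|/\alpha)}{n}} .
$$

The proof is in Appendix A5.

**Limitations.** Equation (2) is asymptotic. The explicit bound (1) beats zero credit only once $\nu/\varepsilon$ exceeds roughly $540$, and we have not optimized its lower-order terms. We require the variance bound at every history, so our lower bounds do not cover criteria that average the variance over time. They also concern rules that see one episode. The credits are learning signals, as traces are, and need not sum to the return. We report no experiments.

**Conclusion.** Small expected future rewards suffice to recover the $Q$-value differences with little noise, for delays of any length. The best relative error is $(2c+o(1))/\log(\nu/\varepsilon)$. Checkpoints with logarithmic attenuation attain it, and linear traces cannot.

# Appendix

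## A1 Two Martingale Estimates

Write $\|Z\|^2=\mathrm EZ^2$. For a sequence $W=(W_t)_{t=1}^T$, not necessarily adapted, define the seminorm
$$
N(W)^2=\sum_{t=1}^T\|D_tW_t\|^2 .
$$
Inside $N$, the letter $t$ is the running index. Thus $\mathrm{Err}=N(C_t-G)$.

The operator $D_t$ commutes with $\mathcal F_{t-1}$-measurable indicators. Multiplying by such indicators therefore cannot increase $N$. Moreover, $N^2$ is additive over sequences supported on different blocks, because the events $\{\sigma_i<t\le\sigma_{i+1}\}$ are disjoint and lie in $\mathcal F_{t-1}$.

**Lemma A1.** *Let $\sigma\le\tau\le T$ and $\theta$ be stopping times, and let $Z$ be square integrable. Then*
$$
N(Z\mathbf 1\{\sigma<t\le\tau\})\le\|Z\|,\quad N(Z\mathbf 1\{t=\theta\})\le\|Z\|,\quad N(Z\mathbf 1\{\sigma<t<\tau\})\le2\|Z\|.
$$

*Proof.* The first indicator is $\mathcal F_{t-1}$-measurable and $\sum_t\|D_tZ\|^2\le\|Z\|^2$. The second bound holds because $D_t$ is a contraction and the events $\{\theta=t\}$ are disjoint. The third sequence is the first minus $Z\mathbf 1\{\sigma<\tau\}\mathbf 1\{t=\tau\}$. ∎

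For $L\ge2$ the attenuation has the following elementary properties:
$$
|\Gamma(x)-\Gamma(x')|\le\frac{|\log(x/x')|}{L},\qquad |\psi(y)-\psi(y')|\le\tfrac32|y-y'|, \tag{A1}
$$
$$
|\psi(y)|\le\frac{y^2}{ewL},\qquad |y-\psi(y)|\le\frac{we^{L-1}}L. \tag{A2}
$$
Indeed, $0\le\psi'\le1+1/L$ almost everywhere, $\log x\le x/e$, and $x(1-\Gamma(x))$ is maximal at $x=we^{L-1}$.

The next lemma is the main step. Although $\psi(X)$ can be as large as $X$, it gains a factor of order $1/L$ over Lemma A1.

**Lemma A2.** *Let $\sigma\le\tau\le T$ be stopping times. Let $X$ be square integrable, with $|\mathrm E_{u-1}X|\le K$ on $\{\sigma<u\le\tau\}$ for every $u$. Then*
$$
N\big(\psi(X)\mathbf 1\{\sigma<t<\tau\}\big)^2\le\Big(\frac{4c^2}{L^2}+\frac{6K}{ewL}\Big)\|X\|^2 .
$$

*Proof.* Define
$$
d_u=\mathrm E_{u-1}\big[\psi(X)\mathbf 1\{\sigma<u=\tau\}\big],\qquad U_u=\sum_{j=1}^ud_j,\qquad U=U_T .
$$
The variable $U_u$ is $\mathcal F_{u-1}$-measurable, and $d_u$ vanishes outside $\{\sigma<u\le\tau\}$. So $U=U_\tau$, and $U=0$ when $\sigma=\tau$.

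*Step 1: reduction to $U$.* We have
$$
\mathrm E_t\big[\psi(X)\mathbf 1\{\sigma<t<\tau\}\big]=\mathbf 1\{\sigma<t\}\,\mathrm E_t\sum_{u>t}d_u=\mathbf 1\{\sigma<t\}(\mathrm E_tU-U_t).
$$
Applying $D_t$ gives $\mathbf 1\{\sigma<t\}D_tU$. The left side of the lemma is therefore at most $\|U\|^2$. Since $U_u^2-U_{u-1}^2\le2U_ud_u$,
$$
\|U\|^2\le2\sum_u\mathrm E\big[U_u\psi(X)\mathbf 1\{\sigma<u=\tau\}\big]=2\,\mathrm E[U\psi(X)]. \tag{A3}
$$

*Step 2: moving the nonlinearity from $X$ to $U$.* Put $k=L/(2c)$ and $m(x)=\psi(kx)/k$. For nonzero reals $x,y$ let $z=\big|\log|y/(kx)|\big|$, so that $kx^2+y^2/k=2|xy|\cosh z$. By (A1),
$$
x\psi(y)-m(x)y=xy\big(\Gamma(|y|)-\Gamma(k|x|)\big)\le\frac{|xy|\,z}{L}\le\frac c{2L}\Big(kx^2+\frac{y^2}k\Big)=\frac{x^2}4+\frac{c^2y^2}{L^2}. \tag{A4}
$$
The outer inequality also holds when $xy=0$.

*Step 3: using the small conditional means.* The function $m$ is $\frac32$-Lipschitz and $m(0)=0$. Hence, by (A2),
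$$
\mathrm E[m(U)X]=\sum_u\mathrm E\big[(m(U_u)-m(U_{u-1}))\,\mathrm E_{u-1}X\big]\le\frac{3K}2\sum_u\mathrm E|d_u|\le\frac{3K}2\mathrm E|\psi(X)|\le\frac{3K\|X\|^2}{2ewL}.
$$
Together with (A3) and (A4), this gives
$$
\|U\|^2\le\tfrac12\|U\|^2+\Big(\frac{2c^2}{L^2}+\frac{3K}{ewL}\Big)\|X\|^2 .
$$
Since $\|U\|$ is finite, the claim follows. ∎

## A2 Proof of Theorem 1

**Noise and baseline.** At a checkpoint, $C_t=R_t$. For $\sigma_i<t<\sigma_{i+1}$,
$$
C_t-R_t=Y_i-\psi(Y_i)-(g_t-g_{\sigma_i}).
$$
By (A2), this is at most $\varepsilon L^3e^{L-1}+\varepsilon L^2\le\nu$ in absolute value. The baseline is $o_t=\mathrm E_{t-1}C_t$. Since $\mathrm E_{t-1}R_t=\kappa_{t-1}-\mathrm E_{t-1}\kappa_t$, we get $|o_t|\le\nu+2\varepsilon$.

**Decomposition of the error.** Let $X_i=Q_{\sigma_{i+1}}-Q_{\sigma_i}$ for $0\le i<T$. Then $|Y_i-X_i|\le2\varepsilon$, and optional stopping gives $\sum_i\|X_i\|^2=V$. For $t$ in block $i$,
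$$
C_t-G=(Q_{\sigma_{i+1}}-G)-g_{t-1}-\kappa_{\sigma_{i+1}}-\psi(Y_i)\mathbf 1\{t<\sigma_{i+1}\}. \tag{A5}
$$
On this event $D_t$ annihilates the first two terms. Write $\psi(Y_i)=\psi(X_i)+(\psi(Y_i)-\psi(X_i))$. Three terms remain, and we bound their seminorms $N_1,N_2,N_3$ using additivity over blocks.

**Prediction errors at checkpoints.** If $\sigma_{i+1}=T$, then $\kappa_{\sigma_{i+1}}=0$. Otherwise $|X_i|\ge\delta-2\varepsilon$. In both cases $|\kappa_{\sigma_{i+1}}|\le|X_i|/(L^2-2)$. Lemma A1 gives $N_1\le2L^{-2}\sqrt V$.

**Attenuation of $X_i$.** On $\{\sigma_i<u\le\sigma_{i+1}\}$,
$$
|\mathrm E_{u-1}X_i|=|Q_{u-1}-Q_{\sigma_i}|\le\delta+2\varepsilon\le\tfrac32\delta .
$$
Lemma A2 with $w=\delta L^2$ gives
$$
N_2\le\Big(\frac{4c^2}{L^2}+\frac9{eL^3}\Big)^{1/2}\sqrt V\le\Big(\frac{2c}L+\frac{5}{4L^2}\Big)\sqrt V ,
$$
where we used $9/e\le5c$.

**Replacing $X_i$ by $Y_i$.** We have $|\psi(Y_i)-\psi(X_i)|\le3\varepsilon$, and this difference vanishes if $|X_i|\le w-2\varepsilon$. It is therefore at most $3|X_i|/(L^4-2)$. Lemma A1 gives
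$$
N_3\le\frac{6\sqrt V}{L^4-2}\le\frac{12\sqrt V}{7L^2}.
$$
Since $\mathrm{Err}\le N_1+N_2+N_3$ and $2+\frac54+\frac{12}7<5$, inequality (1) follows. ∎

## A3 Lower Bounds

### A3.1 From Short Words to Long Episodes

Fix a finite alphabet in which every symbol carries a reward. At each step $t\ge1$ a symbol is drawn from a law that depends on the earlier symbols. Its reward is $R_t$. We put $R_0=0$, and the delayed return is $G=\sum_tR_t$.

This is a finite MDP whose state is the word written so far, with a Markov redistribution. If the rule does not know the policy, let the symbols be actions and the transitions be deterministic. If it does not know the transitions, let the environment draw the symbols and allow only one action. In either case, the rule sees the symbols but not their law.

A *gadget* is a law $\mu$ on words of length $n$ that is $\varepsilon$-optimal and whose total reward $Y$ has mean zero and variance $V_\mu>0$. Let $\mathcal M$ be a finite set of gadgets with $|Y|\le B$, and put $M=\lceil B^2/\min_\mu V_\mu\rceil$.

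A *plan* generates $M$ words in succession. After a history $h$ of complete words, it uses a gadget depending on $h$ if the accumulated reward lies in $(-B,B)$. Otherwise it writes only a fixed symbol with reward zero.

Every plan is $\varepsilon$-optimal and has $\mathrm EG=0$ and $|G|\le2B$. Its variance $V=\mathrm EG^2$ is the expected sum of $V_\mu$ over the gadgets used. Furthermore, $V\ge B^2/2$. Indeed, either $|G|\ge B$ with probability at least $\frac12$, or all $M$ words come from gadgets with probability at least $\frac12$.

**Lemma A3.** *Suppose that every deterministic $n$-step rule with noise at most $\nu$ on $\mathcal M$ has $\mathrm{Err}^2\ge\gamma^2V_\mu$ for some $\mu\in\mathcal M$. Then every rule with noise at most $\nu$ under all plans has $\mathrm{Err}^2\ge\gamma^2V$ under some plan.*

*Proof.* We choose gadgets backward in time, for all histories that some plan reaches. Let $h$ be such a history at which a gadget is needed, and suppose that the choices for longer histories have been made. Average the credits of the next $n$ steps over the later words and over the rule's randomness. This defines a deterministic $n$-step rule.

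This rule has noise at most $\nu$ under each $\mu\in\mathcal M$. The reason is that some plan reaches $h$, uses $\mu$ there and continues as chosen, and averaging does not increase variance.

Later words have mean zero. Given $h$, the contribution of these $n$ steps to $\mathrm{Err}^2$ is therefore the squared error of the averaged rule. Choose $\mu$ to make it at least $\gamma^2V_\mu$. Earlier choices affect only the probability of $h$. Weighting by these probabilities and summing proves the claim. ∎

### A3.2 Proof of Theorem 2

**The time of the reward.** Put $\alpha'=\alpha/2$. For $q\in(0,1)$ and $p=1-q$, let $\Pr(\Theta=u)=pq^{u-1}$ for $u\ge1$. For $n\ge2$ define
$$
r_u=q^{-u/2}\quad(2\le u\le n),\qquad r_u=0\quad(u>n),\qquad r_1=-\sum_{u=2}^nq^{u-1}r_u .
$$
Then $\mathrm Er_\Theta=0$. For fixed $q$ the number $r_1$ is bounded in $n$, so $S^2:=\mathrm Er_\Theta^2=np/q+O(1)$. For $1\le t\le n$, a geometric sum gives
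$$
\bar r_t:=\mathrm E[r_\Theta\mid\Theta>t]=(1+\sqrt q)\,q^{-(t+1)/2}\big(1-q^{(n-t)/2}\big).
$$
On $\mathbb R^n$ use the norm $|b|_*^2=\sum_{t=1}^npq^tb_t^2$. Then $|\bar r|_*^2=(1+\sqrt q)^2np/q+O(1)$. We can thus fix $q$ and $n$, depending only on $\alpha$, such that
$$
|\bar r|_*\ge(2-\alpha')S. \tag{A6}
$$

**The size of the reward.** Let $z$ maximize $z/\cosh z$, and put
$$
\rho=e^{2z},\qquad x_j=\rho^j\varepsilon/\max_u|r_u| .
$$
Let $J$ be the least $j\ge0$ with $x_j\ge\nu/(\alpha'S)$. For large $\nu/\varepsilon$ we have $J=\log(\nu/\varepsilon)/(2z)+O_\alpha(1)$ and $x_J=O_\alpha(\nu)$.

A word has rewards $R_u=r_u\xi\,\mathbf 1\{\Theta=u\}$ for $1\le u\le n$, where $\xi$ is independent of $\Theta$. The symbols are the reward values themselves. We identify a gadget with the law $\mu$ of $\xi$ and allow:

1. the point masses at $x_0$ and at $-x_0$;
2. for $0\le j<J$, the mean-zero laws on $\{x_j,-x_{j+1}\}$ and on $\{-x_j,x_{j+1}\}$;
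3. the uniform law on $\{x_J,-x_J\}$.

All of them have $\mathrm EY=0$, $V_\mu=S^2\mathrm E\xi^2$ and $|Y|=O_\alpha(\nu)$. Type 1 is $\varepsilon$-optimal because its only reward is at most $\varepsilon$ in absolute value. Types 2 and 3 are exactly optimal.

Take a deterministic rule with noise at most $\nu$ on these gadgets, and let $\gamma$ be its largest value of $\mathrm{Err}/\sqrt{V_\mu}$. Put $W_t=C_t-Y$ and
$$
b_t(y)=\mathrm E[W_t\mid\Theta>t,\xi=y]-\mathrm E[W_t\mid\Theta=t,\xi=y],\qquad \beta(x)=\frac{b(x)-b(-x)}{2x}.
$$
These vectors do not depend on $\mu$. The event $\{\Theta\ge t\}$ is an atom of $\mathcal F_{t-1}$ with probability $q^{t-1}$. On it, the variance of $\mathrm E_tW_t$ is at least the variance between the cases $\Theta=t$ and $\Theta>t$, which is $pq(\int b_t\,d\mu)^2$. Hence
$$
\Big|\int b\,d\mu\Big|_*\le\gamma S\sqrt{\mathrm E\xi^2}. \tag{A7}
$$

**The smallest scale.** Applying (A7) to the two point masses gives $|\beta(x_0)|_*\le\gamma S$.

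**Neighboring scales.** A law of type 2 puts mass $\rho/(1+\rho)$ on its point of smaller absolute value and has $\mathrm E\xi^2=\rho x_j^2$. Half the difference of the integrals in (A7) for the two laws of index $j$ is
$$
\frac{\rho x_j}{1+\rho}\big(\beta(x_j)-\beta(x_{j+1})\big).
$$
Thus $|\beta(x_j)-\beta(x_{j+1})|_*\le\gamma S(1+\rho)/\sqrt\rho=2\gamma S\cosh z$. Summing over $j$ yields
$$
|\beta(x_J)|_*\le\gamma S(1+2J\cosh z). \tag{A8}
$$

**The largest scale.** Under type 3, let $\zeta$ be the sign of $\xi$ and put $f_t=\mathrm E[\zeta W_t\mid\Theta=t]$. Then
$$
x_J\beta_t(x_J)=\mathrm E[\zeta C_t\mid\Theta>t]-x_J\bar r_t-f_t .
$$
The event $\{\Theta>t\}$ is an atom of $\mathcal F_t$ on which $\zeta$ is a fair sign. By the noise bound, the first term is at most $\nu$ in absolute value. Its norm is therefore at most $\nu\le\alpha'Sx_J$.

On $\{\Theta=t\}$ the whole word is known at step $t$, and $W_t$ has variance $f_t^2$ given this event. Therefore
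$$
|f|_*^2\le\sum_tpq^{t-1}f_t^2\le\mathrm{Err}^2\le\gamma^2S^2x_J^2 .
$$
With (A6) we obtain $|\beta(x_J)|_*\ge(2-2\alpha'-\gamma)S$. Comparison with (A8) gives
$$
\gamma\ge\frac{1-\alpha'}{1+J\cosh z}=\frac{(1-\alpha')\,2c}{\log(\nu/\varepsilon)+O_\alpha(1)} .
$$
For sufficiently large $K_\alpha$, this is at least $(1-\alpha)2c/\log(\nu/\varepsilon)$, and $|Y|\le B$. Lemma A3 now gives the theorem, with $T=n\lceil B^2/(Sx_0)^2\rceil=O_\alpha(B^2/\varepsilon^2)$. ∎

### A3.3 Proof of Proposition 1

For $\omega=\pm1$, consider the two-step gadget that shows a fair sign $\zeta$ with reward zero and then pays $\omega\zeta\varepsilon$. Its variance is $\varepsilon^2$. Draw a plan by choosing $\omega$ independently and uniformly at every history.

Fix a reachable history $h$ at which a gadget starts. Let $t$ be the next step and write $H(\zeta)=H_{t,t+1}$. A process that reaches $h$, shows $\zeta$, pays $\pm B$ with equal probabilities and then pays nothing is also $\varepsilon$-optimal with $|G|\le2B$. The noise bound thus forces $|H(\zeta)|\le\nu/B$.

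Average $\mathrm{err}_t$ over the choices of $\omega$ at longer histories. Every term with $u>t+1$ disappears, because $R_u$ is either zero or contains a fair sign independent of the episode before step $u$. What remains is
$$
\omega\zeta\varepsilon\Big(\frac{H(1)+H(-1)}2-1\Big).
$$
By Jensen's inequality, the average of $\mathrm{err}_t^2$ is at least $(1-\nu/B)^2\varepsilon^2$. The probability of $h$ depends only on earlier choices. Summing over $h$ shows that $\mathrm{Err}^2-(1-\nu/B)^2V$ has nonnegative mean over plans, so it is nonnegative for some plan. ∎

## A4 Proof of Theorem 3

In this section $\delta=\nu/3$ and $v_{T+1}=0$.

**Upper bound.** After a checkpoint $\sigma$, let the next checkpoint $\tau$ be the first $t>\sigma$ such that
$$
|g_t-g_\sigma|\ge\delta,\qquad\text{or}\qquad v_{\sigma+1}+\dots+v_{t+1}\ge\delta^2,\qquad\text{or}\qquad t=T .
$$
This is a stopping time, since $v_{t+1}$ is $\mathcal F_t$-measurable. Put $C_t=g_\tau-g_{t-1}$ for $\sigma<t\le\tau$.

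On $\{t=\tau\}$ there is no noise. On $\{\sigma<t<\tau\}$, step $\tau-1$ is not a checkpoint. Hence
$$
|g_\tau-g_\sigma|\le2\delta+|R_\tau|\mathbf 1\{|R_\tau|>\delta\},\qquad
\mathrm E_t\big[R_\tau^2\mathbf 1\{|R_\tau|>\delta\}\big]\le\mathrm E_t\sum_{t<u\le\tau}v_u\le\delta^2 .
$$
So $\mathrm{Var}(C_t\mid\mathcal F_t)\le\mathrm E_t(g_\tau-g_\sigma)^2\le9\delta^2=\nu^2$.

By (A5) without its last term and Lemma A1, $\mathrm{Err}^2$ is at most $\varepsilon^2$ times the expected number of checkpoints strictly between $0$ and $T$. The first stopping condition forces $|Q_\tau-Q_\sigma|\ge\delta-2\varepsilon\ge\delta/2$. It thus occurs at most $4V/\delta^2$ times in expectation.

Each $v_u$ enters the sums of at most two blocks, so the second condition occurs at most $2\sum_uv_u/\delta^2$ times. If $|R_u|>\delta$, then $|Q_u-Q_{u-1}|\ge|R_u|/2$, which gives $\sum_u\mathrm Ev_u\le4V$. Altogether,
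$$
\mathrm{Err}^2\le12\varepsilon^2V/\delta^2=108\,\varepsilon^2V/\nu^2 .
$$

**Lower bound.** For $\omega\in\{-1,0,1\}$, a gadget first shows a fair sign $\zeta$ with reward zero. Given $\zeta$, it then pays $72$ independent rewards $\pm\delta$, each with mean $\omega\zeta\varepsilon/72$. It is $\varepsilon$-optimal, with $v_t\equiv0$, $|Y|\le24\nu$ and $V_\mu\le72\delta^2+\varepsilon^2\le9\nu^2$.

Given $\zeta$, the $\chi^2$-divergence of the law for $\omega=\pm1$ from the law for $\omega=0$ is
$$
\Big(1+\frac{\varepsilon^2}{(72\delta)^2}\Big)^{72}-1\le\frac{\varepsilon^2}{4\nu^2}.
$$
By Cauchy–Schwarz and the noise bound for $\omega=0$, the conditional mean of $C_1$ given $\zeta$ changes by at most $\varepsilon/2$. So $D_1C_1=k_\omega\zeta$ with $|k_1-k_{-1}|\le\varepsilon$. The true difference is $\omega\zeta\varepsilon$. For one of $\omega=\pm1$, the error is therefore at least $\varepsilon/2\ge\frac16(\varepsilon/\nu)\sqrt{V_\mu}$. All plans have $v_t\equiv0$, so the extra input carries no information and Lemma A3 applies. ∎

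## A5 Proof of Theorem 4

**Part (a).** Let $C$ be the credits (3) and $C'$ the modified credits. Call block $i$ *active* if $\sum_{j<i}Y_j^2\le\eta^{-1/2}$. This is known when the block starts, so the noise bound is unchanged.

Let $\theta$ be the first $t$ with $|\kappa_t|>\varepsilon$, and $\theta=\infty$ if there is none. For the analysis only, put $g_t^*=g_t$ for $t<\theta$ and $g_t^*=Q_t$ for $t\ge\theta$. This predictor is $\varepsilon$-optimal, so its credits $C^*$ from (3) satisfy (1).

Let $\theta'$ be the minimum of $\theta$, $T$ and the checkpoint that starts the first inactive block. Splitting $C'-G$ at this stopping time gives
$$
N(C'-G)\le N(C^*-G)+N\big((C-C^*)\mathbf 1\{t\le\theta\}\big)+N\big(C'\mathbf 1\{t>\theta\}\big)+N\big(G\mathbf 1\{t>\theta'\}\big).
$$

*Second term.* Both predictors have the same checkpoints before $\theta$. For $t<\theta$, their credits can differ only in the block with $\sigma_i<\theta\le\sigma_{i+1}$. There the difference is $(Y_i-\psi(Y_i))-(Y_i^*-\psi(Y_i^*))$, which does not depend on $t$ and is at most $2$ in absolute value. At $t=\theta$ the difference is at most $4$. Lemma A1, applied with $\sigma_i\wedge\theta$ and $\sigma_{i+1}\wedge\theta$, bounds the term by $4\sqrt\eta+4\sqrt\eta$.

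*Third term.* In an active block, $C_t'$ equals $Y_i-\psi(Y_i)\mathbf 1\{t<\sigma_{i+1}\}$ up to an $\mathcal F_{t-1}$-measurable term. Apply Lemma A1 to the part of the block after $\theta$, and use $|\psi(y)|\le|y|$. The square of the term is at most
$$
9\,\mathrm E\Big[\mathbf 1\{\theta<\infty\}\sum_{i\text{ active}}Y_i^2\Big]\le9\eta(\eta^{-1/2}+1)\le18\sqrt\eta .
$$

*Fourth term.* Its square is $\mathrm E(G-Q_{\theta'})^2\le\Pr(\theta'<T)$. Every block of $g^*$ that ends before $T$ has $|Y_i^*|\le2|X_i^*|$, because $\delta\ge4\varepsilon$. Hence $\mathrm E\sum_i(Y_i^*)^2\le4V+1\le2$. Since $g=g^*$ on $\{\theta=\infty\}$, Markov's inequality gives $\Pr(\theta'<T)\le\eta+2\sqrt\eta\le3\sqrt\eta$.

These three terms sum to at most $(8+\sqrt{18}+\sqrt3)\eta^{1/4}\le15\eta^{1/4}$.

**Part (b).** For $g,f\in\mathcal G$, let $\theta$ be the first $t$ with $|g_t-f_t|>3\varepsilon$, and define
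$$
Z_{g,f}=\mathbf 1\{\theta<\infty\}\big(\operatorname{sign}(g_\theta-f_\theta)(g_\theta-G)-\varepsilon\big)\in[-2,1].
$$
Then $Z_{g,f}+Z_{f,g}\ge\varepsilon\mathbf 1\{\theta<\infty\}$. If $g^\circ$ is $\varepsilon$-optimal, conditioning on $\mathcal F_\theta$ gives $\mathrm EZ_{g^\circ,f}\le0$ for all $f$.

Let $\bar Z$ denote sample means, and select $\hat g$ to minimize $\max_f\bar Z_{g,f}$ over $g$. Put $\Delta=3\sqrt{\log(2|\mathcal G|/\alpha)/(2n)}$. By Hoeffding's inequality and a union bound, with probability at least $1-\alpha$ every $f$ satisfies
$$
\bar Z_{g^\circ,f}\le\Delta\qquad\text{and}\qquad\mathrm EZ_{f,g^\circ}\le\bar Z_{f,g^\circ}+\Delta .
$$
On this event $\bar Z_{\hat g,g^\circ}\le\Delta$, and so $\mathrm EZ_{\hat g,g^\circ}\le2\Delta$ on a fresh episode. Adding $\mathrm EZ_{g^\circ,\hat g}\le0$ gives
$$
\varepsilon\Pr\big(\max_t|\hat g_t-g_t^\circ|>3\varepsilon\big)\le2\Delta .
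$$
Since $|g_t^\circ-Q_t|\le\varepsilon$, this proves the claim. ∎

## A6 References

1. J. A. Arjona-Medina, M. Gillhofer, M. Widrich, T. Unterthiner, J. Brandstetter, S. Hochreiter. RUDDER: Return decomposition for delayed rewards. arXiv:1806.07857, 2018.
2. M. Ielanskyi, K. Schweighofer, L. Aichberger, S. Hochreiter. RREDCoT: Segment-level reward redistribution for reasoning models. arXiv:2606.06475, 2026.
3. A. Y. Ng, D. Harada, S. Russell. Policy invariance under reward transformations. *ICML*, 1999.
4. H.-R. Pan, B. Schölkopf. Skill or luck? Return decomposition via advantage functions. arXiv:2402.12874, 2024.
5. Z. Jia, A. Rakhlin, T. Xie. Do we need to verify step by step? Rethinking process supervision from a theoretical perspective. arXiv:2502.10581, 2025.
6. M. Kearns, S. Singh. Bias-variance error bounds for temporal difference updates. *COLT*, 2000.
7. J. Schulman, P. Moritz, S. Levine, M. I. Jordan, P. Abbeel. High-dimensional continuous control using generalized advantage estimation. *ICLR*, 2016.
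8. H. Yu, A. R. Mahmood, R. S. Sutton. On generalized Bellman equations and temporal-difference learning. arXiv:1704.04463, 2017.
9. Z. Fan, G. Farina. GAE falls short in imperfect-information self-play reinforcement learning. arXiv:2605.19235, 2026.
10. Y. Li, Y. Wang, M. Ruan, H. Shi, C. Chen, L. Song. The price of imperfect process rewards: Bias floors and finite-budget reversals. arXiv:2612.01277, 2026.
11. D. Lépingle. La variation d'ordre $p$ des semi-martingales. *Z. Wahrsch. Verw. Gebiete* 36, 1976.
12. D. L. Burkholder, B. J. Davis, R. F. Gundy. Integral inequalities for convex functions of operators on martingales. *Sixth Berkeley Symposium*, 1972.
13. N. J. Kalton, N. T. Peck. Twisted sums of sequence spaces and the three space problem. *Trans. Amer. Math. Soc.* 255, 1979.
14. R. Rochberg, G. Weiss. Derivatives of analytic families of Banach spaces. *Ann. of Math.* 118, 1983.
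15. G. H. Hardy, J. E. Littlewood, G. Pólya. *Inequalities*. Cambridge University Press, 1934.
16. D. G. Chapman, H. Robbins. Minimum variance estimation without regularity assumptions. *Ann. Math. Statist.* 22, 1951.
17. Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13, 1985.
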